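# Order Compatibility and the Limits of Reinforcement Learning Algorithm Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be learnt under the assumptions with which Laroche and Féraud analyse the online selection of reinforcement learning algorithms. We consider finite episodic tasks with fixed dynamics and a Bernoulli terminal reward. We identify policies with their distributions of final outcomes, and require the assumptions for every reward function. The central assumption, order compatibility, says that the better of two datasets remains better on average after one more episode.

We show that an order-compatible algorithm, running alone, can learn at most two optimal policies over all reward functions that have means in $(0,1)$ and a unique optimum. For algorithms tuned to the number $T$ of episodes and confined to a compact convex class of policies, we obtain a dichotomy. The minimax regret against the class is at most $14\sqrt T$ if the class is an ellipsoid, and is linear otherwise.

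Finally, under all three assumptions of that analysis, we find the smallest portfolio that permits sublinear regret against the optimal policy. With $S$ equiprobable contexts and $A$ actions, its size is exactly $(A-1)A^{S-1}$.

## 1 Introduction

Reinforcement Learning (RL) offers many algorithms for any given task, and the data are often too expensive to try them one after another. Online Algorithm Selection (AS) runs them together. A *meta-algorithm* gives the control of each episode to one member of a *portfolio*, and every member is trained on every trajectory.

Laroche and Féraud (2018) proposed such a meta-algorithm, ESBAS. They bound its regret in terms of the regret that the best member would have if it ran alone, and they tabulate the consequences when the latter is sublinear. To compare runs that collect different data, they make three assumptions: more data is better data, order compatibility, and fairness. We ask how good these guarantees can become when the portfolio is designed as well as possible.

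A designer who does not know the rewards can rely on the assumptions only if they hold for all the reward functions under consideration. Section 2 formalises this requirement for tasks with a Bernoulli terminal reward. It is stronger than assuming the properties in a single environment, and all our results depend on it.

Section 3 then studies a member running alone, under order compatibility only. The answer is geometric. A convex class of policies can be learnt, by an algorithm confined to it, exactly when it is a segment. If the algorithm may be tuned to the number of episodes, the class can be learnt exactly when it is an ellipsoid. A three-armed bandit is out of reach in both senses.

Section 4 turns to portfolios and arbitrary meta-algorithms. On contextual bandits, the three assumptions together force a portfolio to be at least half as large as the set of all deterministic policies, unless it accepts linear regret against the optimal policy. Section 5 concludes. The formal statements are in Appendix B, and the proofs follow them.

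## 2 Algorithm Selection with Unknown Rewards

### 2.1 Tasks with a terminal reward

We fix an episodic task with finitely many steps, observations and actions. Its dynamics may be known. Each trajectory $\varepsilon$ ends in an observed *outcome* $x$ from a finite set $\mathcal X$, such as the last state-action pair. It then receives its only reward, $R\sim\mathrm{Bernoulli}(r_x)$. The vector $r\in[0,1]^{\mathcal X}$ is unknown.

We identify a randomised policy with the law $q$ of its outcome, so its expected return is $\langle r,q\rangle$. The policies form a polytope. For an $A$-armed bandit it is a simplex. For a contextual bandit with $S$ equiprobable contexts and $A$ actions, it has $A^S$ vertices.

### 2.2 Portfolios

An algorithm $\alpha$ maps each finite sequence $\mathcal D$ of trajectories, called a *dataset*, to a policy $q^\alpha(\mathcal D)$. Its *range* is the set of these policies, and its value is $V_r^\alpha(\mathcal D)=\langle r,q^\alpha(\mathcal D)\rangle$.

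A portfolio $\mathcal P$ has $K$ members. At time $\tau$, a meta-algorithm $\sigma$ selects a member $\sigma(\tau)$, whose trajectory is appended to $\mathcal D_{\tau-1}$. Our lower bounds also allow a trajectory to record its author and a discrete random seed. Our constructions use neither.

### 2.3 Evaluation

Let $\mathcal C$ be a compact convex class of policies containing the ranges of all the members. The regret against $\mathcal C$ is

$$
\rho^\sigma(T,r)=T\max_{q\in\mathcal C}\langle r,q\rangle-\mathbb E\sum_{\tau=1}^T V_r^{\sigma(\tau)}(\mathcal D_{\tau-1}).
$$

When $\mathcal C$ is the closed convex hull of the ranges, this is the absolute pseudo-regret of Laroche and Féraud. When $\mathcal C$ contains every policy, it is the usual regret. The *solo regret* $\rho^\alpha$ is the regret of always selecting $\alpha$.

### 2.4 Related work

Later work on combining learners relies on stability (Agarwal et al., 2017) or on regret balancing (Pacchiano et al., 2024). Its lower bounds measure the overhead of selection or adaptation (Pacchiano et al., 2020; Arora et al., 2021; Marinov and Zimmert, 2021). For example, regret of order $\sqrt T/\log T$ can be unavoidable when one member has no regret. Rising bandits take monotone learning curves as given (Metelli et al., 2022). Our bounds instead apply to every portfolio that meets the assumptions, and they are linear in $T$.

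The closest earlier work concerns the first assumption, which is known in bandits as absolute expediency (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). We borrow from it the idea of expanding the expected improvement around a constant reward. The related requirement of keeping up with a fully supported baseline is compatible with $\tilde O(\sqrt T)$ regret (Müller et al., 2025). We know of no earlier study of which algorithms are order-compatible.

The divisibility condition of Appendix C is the one of Goresky et al. (1998), and its solution by interpolation is familiar for complete graphs (Guillemin and Zara, 2001). Our learners adapt the normalised update of Oja (1982) and reward-inaction updates with a state-dependent step, as in Denisov and Walton (2020).

## 3 Order-Compatible Algorithms

**Theoretical analysis –** The expected improvement brought by one episode is a quadratic polynomial in $r$. Order compatibility forces the polynomials of two datasets to agree on the hyperplane where their policies tie.

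Near a policy to which the algorithm converges, the polynomial tends to zero. Each such policy therefore imposes a linear factor on the polynomials at all other policies, and a quadratic has room for only two factors. This is the source of Theorem 1: at most two optimal policies can be learnt.

An algorithm tuned to $T$ need not converge. If its range is rich enough, however, the agreements make its improvement a single quadratic function of the reward vector and the current value. Low regret requires this function to nearly vanish at the optimal value. The support function of $\mathcal C$ must then solve a quadratic equation, which characterises ellipsoids (Theorem 2).

Table 1 collects the results. Its last column allows order compatibility to fail by an additive slack $\delta$ (Theorem 3). For bandits with a fixed number $A\ge4$ of arms, the minimax regret is then $\Theta(\min\{T,\sqrt T+1/\delta\})$. In that case nothing improves, in order of magnitude, on simply moving the policy slowly.

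**Table 1.** Best solo regret of an order-compatible algorithm confined to $\mathcal C$. Implicit constants depend on $\mathcal C$.

| Class $\mathcal C$ | One algorithm for all $T$ | Tuned to $T$ | Tuned, with slack $\delta$ |
|---|---|---|---|
| Segment | $o(T)$ for every $r$ | $\le14\sqrt T$ | $\le14\sqrt T$ |
| Ellipsoid of dimension $\ge2$ | linear for some $r$ | $\le14\sqrt T$ | $\le14\sqrt T$ |
| Triangle or planar quadrilateral | linear for some $r$ | $\Theta(T)$ | left open |
| Any other | linear for some $r$ | $\Theta(T)$ | $\Omega(\min\{T,1/\delta\})$ |

**Ellipsoid learner description –** Let $\mathcal C=\{\bar q+Bu:\|u\|_2\le1\}$, and let $b_x$ be the rows of $B$. Outcomes with $\bar q_x=0$ cannot occur and are ignored. Pseudo-code 1 combines an importance-weighted step with a slight contraction. The contraction is chosen so that the next expected value depends on $u$ only through the current value.

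> **Pseudo-code 1: Ellipsoid learner**
>
> Set $\eta=1/(10\sqrt T)$, $\beta_x=(1-4\eta)b_x/\bar q_x$ and $u=0$. For each episode:
>
> 1. Play the policy $q_x=\bar q_x(1+\langle\beta_x,u\rangle)$, and observe $x$ and $R$.
> 2. Set $\omega=1/(1+\langle\beta_x,u\rangle)$.
> 3. Update $u\leftarrow(1-20\eta^2\omega)u+\eta\omega R\,(\beta_x-\langle\beta_x,u\rangle u)$.

## 4 Portfolio Size

**The best member –** The guarantee for ESBAS is informative when some member has sublinear solo regret. By Corollary 1, for almost every such reward vector, the benchmark is attained by one of $2K$ policies that can be listed before any reward is seen. On a contextual bandit, every member has linear regret against the optimal policy, except on a fraction at most $2K/A^S$ of the reward vectors. In the worst case over rewards, tuning to $T$ still requires $A^S/4$ members (Theorem 3).

**Arbitrary meta-algorithms –** A meta-algorithm might do better than every member. Theorem 4 shows that this does not remove the obstacle when all three assumptions hold. With fewer than $(A-1)A^{S-1}$ members, some reward vector costs every meta-algorithm at least $T/(64S^2)$ against the optimal policy. With exactly that many members, sublinear regret is possible. The optimal portfolio learns one binary choice in one context, and enumerates all the other choices.

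## 5 Conclusion

Order compatibility looks like a mild regularity condition. When it is required for all Bernoulli terminal rewards, it restricts solo learning to segments, or to ellipsoids when $T$ is known. Together with the other two assumptions, it forces exponentially large portfolios on contextual bandits. Under this uniform reading, a guarantee of learning the optimal policy with a small portfolio therefore needs different assumptions, whichever meta-algorithm is used.

These results do not exclude that the assumptions hold in a particular environment, and they do not bear on the empirical success of ESBAS. The lower-bound constants in Theorems 2 and 3 come from compactness. Making them explicit remains open, as does the effect of slack on triangles and planar quadrilaterals.

## A Glossary

| Symbol | Meaning |
|---|---|
| $z=r-\frac12\mathbf 1$ | Centred reward vector, in the *cube* $[-\frac12,\frac12]^{\mathcal X}$ |
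| $\mathbb E_0$ | Expectation under the *flat* reward $z=0$ |
| $h(z)$ | Support function $\max_{q\in\mathcal C}\langle z,q\rangle$ |
| $\mathcal D\varepsilon$ | Dataset $\mathcal D$ followed by trajectory $\varepsilon$ |
| $g_{\mathcal D}(z)$ | Expected gain in value from one more trajectory |
| $\lVert g\rVert$ | Supremum norm of $g$ on the cube |
| $\Phi_q(z)$ | $\Phi(z,\langle z,q\rangle)$, for a polynomial $\Phi(z,v)$ |

## B Theoretical Analysis

### B.1 Assumptions

Let $\mathbb E_r^{\alpha'}$ average over one trajectory generated by $\alpha'$ from the dataset being extended. Each assumption is required for all members $\alpha,\alpha'$, all datasets $\mathcal D,\mathcal D'$, and all $r$.

**Assumption 1 (More data is better data).** $V_r^\alpha(\mathcal D)\le\mathbb E_r^{\alpha'}V_r^\alpha(\mathcal D\varepsilon)$.

**Assumption 2 (Order compatibility).** If $V_r^\alpha(\mathcal D)<V_r^\alpha(\mathcal D')$, then $\mathbb E_r^{\alpha'}V_r^\alpha(\mathcal D\varepsilon)\le\mathbb E_r^{\alpha'}V_r^\alpha(\mathcal D'\varepsilon)$.

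**Assumption 3 (Fairness).** If $V_r^\alpha(\mathcal D)<V_r^\alpha(\mathcal D')$, then $V_r^{\alpha'}(\mathcal D)\le V_r^{\alpha'}(\mathcal D')$.

An algorithm is *order-compatible* if it satisfies Assumption 2 with $\alpha'=\alpha$. It is *$\delta$-order-compatible* if it does so with $\delta$ added to the right-hand side of the conclusion. Points count as segments, and segments count as ellipsoids.

### B.2 Solo regret

An algorithm *learns* $p\in\mathcal C$ if there is an $r\in(0,1)^{\mathcal X}$ whose unique maximiser on $\mathcal C$ is $p$ and for which $\liminf_T\rho^\alpha(T,r)/T=0$.

**Theorem 1 (Two policies at most).** *An order-compatible algorithm with range in $\mathcal C$ learns at most two policies. Such an algorithm with $\rho^\alpha(T,r)=o(T)$ for every $r$ exists if and only if $\mathcal C$ is a segment.*

**Corollary 1.** *Given $K$ order-compatible algorithms with ranges in $\mathcal C$, there are at most $2K$ policies with the following property. For almost every $r$, either one of these policies is optimal in $\mathcal C$, or $\liminf_T\min_\alpha\rho^\alpha(T,r)/T>0$.*

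**Theorem 2 (Ellipsoids only).** *If $\mathcal C$ is an ellipsoid, Pseudo-code 1 is order-compatible, has range in $\mathcal C$, and satisfies $\rho^\alpha(T,r)\le14\sqrt T$ for every $r$. If $\mathcal C$ is not an ellipsoid, there is $\kappa>0$ such that every order-compatible algorithm with range in $\mathcal C$ satisfies*
$$
\sup_r\rho^\alpha(T,r)\ge\kappa T\qquad\text{for all }T.
$$

**Theorem 3 (Approximate compatibility).** *Consider $\delta$-order-compatible algorithms with ranges in $\mathcal C$, where $\delta\ge0$. Below, $\kappa>0$ depends only on $\mathcal C$.*

1. *If $\mathcal C$ is not an ellipsoid, a triangle or a planar quadrilateral, then $\sup_r\rho^\alpha(T,r)\ge\kappa\min\{T,1/\delta\}$.*
2. *If $\mathcal C$ is a polytope with more than $4K$ vertices, then any $K$ such algorithms satisfy $\sup_r\min_\alpha\rho^\alpha(T,r)\ge\kappa\min\{T,1/\delta\}$.*
3. *If $\mathcal C$ is the full class of a bandit with a fixed number $A\ge4$ of arms, the minimax solo regret is $\Theta(\min\{T,\sqrt T+1/\delta\})$.*

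### B.3 Regret of meta-algorithms

**Theorem 4 (Exact portfolio size).** *Let $\mathcal C$ be the full class of the contextual bandit with $S\ge1$ equiprobable contexts and $A\ge2$ actions. Put $K^*=(A-1)A^{S-1}$.*

1. *If a portfolio of size $K<K^*$ satisfies Assumptions 1–3, there is an $r$ such that $\rho^\sigma(T,r)\ge T/(64S^2)$ for every $\sigma$ and $T$.*
2. *Some portfolio of size $K^*$ satisfies Assumptions 1–3 and admits a meta-algorithm with $\rho^\sigma(T,r)=o(T)$ for every $r$.*

The proofs use the following standard results.

- A compact convex set is the closed convex hull of its exposed points, and almost every linear form has a unique maximiser on it (Rockafellar, 1970, §18 and §25).
- Exp3 on $N$ arms, with losses in $[0,1]$ and non-increasing rates $\eta_\tau$, has pseudo-regret at most $\ln N/\eta_T+\frac N2\sum_{\tau\le T}\eta_\tau$, even against adaptive losses. The minimax regret on Bernoulli bandits is $\Omega(\sqrt T)$ (Bubeck and Cesa-Bianchi, 2012, Chapter 3).

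## C Gains and Coherence

Fix a member $\alpha$ and an author $\alpha'$, and write $q=q^\alpha$. Until Appendix G, we take $\alpha'=\alpha$. A trajectory has likelihood ratio $1+2(2R-1)z_x$ with respect to the flat reward. The expected gain in value is therefore

$$
g_{\mathcal D}(z)=\mathbb E_0\big[(1+2(2R-1)z_x)\,\langle z,q(\mathcal D\varepsilon)-q(\mathcal D)\rangle\big].
$$

This polynomial has degree at most two and no constant term. Its linear part is $\langle z,m_{\mathcal D}\rangle$, where $m_{\mathcal D}=\mathbb E_0q(\mathcal D\varepsilon)-q(\mathcal D)$. Moreover,

$$
\|g_{\mathcal D}\|\le\mathbb E_0\|q(\mathcal D\varepsilon)-q(\mathcal D)\|_1.\tag{1}
$$

A set of pairs $(q,g)$, with $g$ such a polynomial, is *coherent* if any two of its pairs $(q,g),(q',g')$ with $q\ne q'$ satisfy $g=g'$ on the hyperplane $\langle z,q-q'\rangle=0$.

**Lemma 1.** *Suppose Assumption 2 holds with slack $\delta$. If $q(\mathcal D)\ne q(\mathcal D')$ and these policies tie at a point $z$ of the open cube, then $|g_{\mathcal D}(z)-g_{\mathcal D'}(z)|\le\delta$. If $\delta=0$, the closure of $\{(q(\mathcal D),g_{\mathcal D})\}$ is coherent.*

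*Proof.* Approach $z$ from each side of the hyperplane of ties and apply Assumption 2. This gives the inequality.

For two limit pairs with $q\ne q'$, each point of their hyperplane in the open cube is a limit of points on the hyperplanes of approximating pairs. Equality passes to the limit. It extends to the whole hyperplane because the functions are polynomials. ∎

**Lemma 2.** *Let $\Gamma$ be coherent.*

1. *If $(q,g)\in\Gamma$ and $g\ne0$, then all points $p$ with $(p,0)\in\Gamma$ lie on two lines through $q$. If these points are not collinear, $g$ is a multiple of $\langle z,d\rangle\langle z,d'\rangle$, where $d,d'$ are the directions of the two lines.*
2. *Three pairs $(p_i,g_i)\in\Gamma$ with non-collinear $p_i$ determine a unique polynomial $\Phi(z,v)$ of degree at most two such that $\Phi_{p_i}=g_i$. Its coefficients are $O(\max_i\|g_i\|)$, locally uniformly in the $p_i$. The residual pairs $(q,g-\Phi_q)$, for $(q,g)\in\Gamma$, form a coherent set.*
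3. *If $\Gamma$ has pairs above five points with no three collinear, or above four non-coplanar points, then there is one such $\Phi$ with $g=\Phi_q$ throughout $\Gamma$.*

*Proof.* (1) Each such $p\ne q$ gives a factor $\langle z,q-p\rangle$ of $g$. A nonzero quadratic has at most two non-proportional linear factors.

(2) Put $v_i=\langle z,p_i\rangle$. By coherence, $a_i=(g_i-g_1)/(v_i-v_1)$ is a polynomial of degree at most one for $i=2,3$. These two polynomials agree on $\{v_2=v_3\}$, so $b=(a_3-a_2)/(v_3-v_2)$ is a constant. Take
$$
\Phi=g_1+a_2(v-v_1)+b(v-v_1)(v-v_2).
$$
For generic $z$ the $v_i$ are distinct, so the linear map $\Phi\mapsto(\Phi_{p_i})_{i\le3}$ is injective. It depends continuously on the $p_i$, which gives the bound on the coefficients. Finally, $\Phi_q=\Phi_{q'}$ wherever $q$ and $q'$ tie.

(3) Apply (2) to three of the given points, and (1) to the residuals. Two lines through another given point cannot cover the first three, so its residual vanishes. No two intersecting lines cover all the given points, so every residual vanishes. ∎

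## D Two Policies at Most

### D.1 Lower bound of Theorem 1

Suppose that $\alpha$ learns three policies $p_1,p_2,p_3$, with rewards $r^1,r^2,r^3$. They are extreme points of $\mathcal C$, so they are not collinear. Write $\ell_i(q)=\langle r^i,p_i-q\rangle$.

Consider only the datasets that have positive probability in a solo run. They are the same for all $r\in(0,1)^{\mathcal X}$. Let $\Gamma$ be the closure of their pairs $(q(\mathcal D),g_{\mathcal D})$. Call $p$ a *rest point* if $(p,0)\in\Gamma$, and call $\mathcal D$ *active* if $g_{\mathcal D}\ne0$.

*Each $p_i$ is a rest point.* The average loss under $r^i$ has lower limit zero. Hence there are datasets $\mathcal D^n$ with
$$
\ell_i(q(\mathcal D^n))+\mathbb E_{r^i}\ell_i(q(\mathcal D^n\varepsilon))\to0.
$$
By compactness and uniqueness of the maximiser, $q(\mathcal D^n)\to p_i$ and $\mathbb E_{r^i}\|q(\mathcal D^n\varepsilon)-p_i\|_1\to0$. The likelihood ratio of $r^i$ is bounded away from zero, so the same holds under $\mathbb E_0$. By (1), $g_{\mathcal D^n}\to0$.

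*The range is planar.* By Lemma 2(1), no gain has a linear part, so $q$ is a martingale under the flat reward. The same lemma places every active dataset on a line through two of the $p_i$. Since these are extreme points, it lies on a side of the triangle $p_1p_2p_3$.

Some dataset $\mathcal D^*$ is active. Otherwise the expected value would be constant, and the initial policy would equal each $p_i$. Relabel so that $q^*=q(\mathcal D^*)\in[p_1,p_2]$. All rest points lie on the lines $p_1p_2$ and $q^*p_3$. The policy of an inactive dataset is a rest point, so all the policies under consideration lie in the plane of the triangle.

*Case 1: no policy lies strictly beyond the line $p_1p_2$, as seen from $p_3$.* The signed distance to that line is a nonnegative martingale under the flat reward, and it vanishes at $\mathcal D^*$. Every continuation of $\mathcal D^*$ therefore stays in $[p_1,p_2]$, where $\ell_3$ is bounded away from zero. Since $\mathcal D^*$ has positive probability, the regret under $r^3$ is linear.

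*Case 2: some dataset $\mathcal D'$ has its policy $y$ strictly beyond that line.* It is inactive, so $y$ is a rest point, and $q^*$ lies strictly between $y$ and $p_3$. In particular, $q^*$ is not extreme. Thus $p_1,p_3,p_2,y$ form a convex quadrilateral whose diagonals meet at $q^*$.

Opposite sides of this quadrilateral do not meet within it. By Lemma 2(1), every active dataset therefore has policy $q^*$. Starting from $\mathcal D'$ under $r^3$, the loss $\ell_3$ is then a martingale until the policy reaches $q^*$. By optional stopping, its expectation at every later time is at least $\ell_3(y)-\ell_3(q^*)>0$. The regret is again linear.

Both cases contradict the assumption that $p_3$ is learnt. A class that is not a segment has at least three exposed points, each exposed by some small $z$. This proves the necessity in Theorem 1. For Corollary 1, list the policies learnt by the $K$ members, and recall that almost every $r$ has a unique maximiser. ∎

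### D.2 Learning a segment

On $[p_0,p_1]$, play $wp_1+(1-w)p_0$, starting from $w=1/2$. After an outcome $x$ with reward $R$, set

$$
I=\frac{wp_1(x)}{wp_1(x)+(1-w)p_0(x)},\qquad w'=w+w^2(1-w)^2R(I-w).\tag{2}
$$

Impossible outcomes are ignored, and $w$ stays in $(0,1)$. Put $\Delta=\langle r,p_1-p_0\rangle$. Then $\mathbb E[R(I-w)]=\Delta w(1-w)$ and $\mathbb E(I-w)^2\le w(1-w)$. Hence $\mathbb Ew'=w+\Delta w^3(1-w)^3$, which is increasing in $w$. The value is $\langle r,p_0\rangle+w\Delta$, so Assumptions 1 and 2 hold.

Suppose $\Delta>0$; the case $\Delta<0$ is symmetric, and $\Delta=0$ gives no regret. The bounded submartingale $w$ converges and has summable drifts, so its limit is $0$ or $1$. Using $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, we get
$$
\mathbb E\ln w'-\ln w\ge w^2(1-w)^3(\Delta-w).
$$
Started at any time and stopped when $w>\Delta$, the process $\ln w$ is thus a submartingale bounded above. It has a finite limit, so $w\to0$ has probability zero. Therefore $w\to1$ almost surely, and the regret is $o(T)$. ∎

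## E Regret of the Ellipsoid Learner

We prove the upper bound of Theorem 2. Policies are nonnegative, so $\|b_x\|_2\le\bar q_x$. Hence $\|\beta_x\|_2\le1-4\eta$ and $\eta\omega\le1/4$. Put
$$
M=\mathrm{Id}-uu^\top,\qquad\lambda=20\eta^2\omega\le\tfrac12,\qquad d=\eta\omega RM\beta_x,
$$
so that the update is $u'=(1-\lambda)u+d$.

*Range.* Suppose $\|u\|_2\le1$, and let $t=\langle\beta_x,u\rangle$. Then $0\preceq M\preceq\mathrm{Id}$ and
$$
\beta_x^\top M\beta_x\le1-t^2\le2/\omega.\tag{3}
$$
Thus $\|d\|_2^2\le2\eta^2\omega\le\lambda$. Since $\omega t\le1/2$, we also have $2\langle u,d\rangle=2\eta\omega Rt(1-\|u\|_2^2)\le1-\|u\|_2^2$. Consequently $\|u'\|_2^2\le(1-\lambda)+\lambda=1$.

*Order compatibility.* Put $\theta=\sum_x\bar q_xr_x\beta_x$ and $v=\langle\theta,u\rangle$. The value is $\langle r,\bar q\rangle+v$. All values lie in $[0,1]$, so $\|\theta\|_2\le\|B^\top r\|_2\le1/2$. From $\mathbb E\omega=1$ and $\mathbb E[\omega R\beta_x]=\theta$, we obtain
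$$
\mathbb Ev'=v+\eta(\|\theta\|_2^2-v^2)-20\eta^2v.
$$
This function is increasing for $|v|\le1/2$, because $\eta\le1/10$.

*Regret.* We may assume $\theta\ne0$. Define
$$
\hat\theta=\theta/\|\theta\|_2,\qquad n=1+\langle\hat\theta,u\rangle,\qquad N=n+4\eta,\qquad\xi=\langle\hat\theta,d\rangle+4\eta^2\omega.
$$
The loss against the ellipsoid shrunk by $1-4\eta$ is $\ell=\|\theta\|_2(2-n)\le1$. We have $\hat\theta^\top M\hat\theta=n(2-n)$. Cauchy–Schwarz for $M$, together with (3), gives $\langle\hat\theta,d\rangle^2\le4\eta^2\omega n\le\eta n$. It follows that
$$
|\xi|\le\sqrt{\eta n}+\eta\le N/2,\qquad\xi^2\le8\eta^2\omega N,\qquad\mathbb E\xi=\eta\ell n+4\eta^2\ge\eta\ell N.
$$

Set $\zeta=\xi/((1-\lambda)N)\in[-1,1]$. Then
$$
N'\ge(1-\lambda)N+\xi+16\eta^2\omega\ge(1-\lambda)N(1+\zeta+\zeta^2)\ge(1-\lambda)Ne^\zeta.
$$
Since $\zeta\ge\xi/N-\lambda$ and $\ln(1-\lambda)\ge-2\lambda$, this yields
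$$
\mathbb E\ln N'-\ln N\ge\eta\ell-60\eta^2.
$$
The total increase of $\ln N$ is at most $\ln2$, and shrinking the ellipsoid costs at most $2\eta$ per episode. The regret is therefore at most $\ln2/\eta+62\eta T\le14\sqrt T$. ∎

## F Lower Bounds for Tuned Algorithms

### F.1 A quadratic equation for the support function

**Lemma 3.** *Let $U$ be a set of centred rewards, each with a unique maximiser on $\mathcal C$. Let $\alpha_n$ be $\delta_n$-order-compatible with range in $\mathcal C$. Suppose that its regret at time $T_n$ is $o(\min\{T_n,1/\delta_n\})$ for each $z\in U$. Assume one of the following.*

- *(a) The maximisers include five distinct points, or four non-coplanar points.*
- *(b) They include three distinct points, $\delta_n=0$, and the closure of each range contains five points with no three collinear.*

*Then some nonzero polynomial $\Phi$ of degree at most two satisfies $\Phi(z,h(z))=0$ on $U$.*

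*Proof.* Let $G_n=\sup_{\mathcal D}\|g_{\mathcal D}\|$ for $\alpha_n$. Take two rewards in $U$ with different maximisers. For some $\gamma>0$, every policy loses at least $2\gamma$ under one of them. The expected value moves by at most $G_n$ per episode, so one of the two regrets is at least $\gamma\min\{T_n,\gamma/G_n\}$. The hypothesis therefore implies
$$
G_nT_n\to\infty,\qquad\delta_n/G_n\to0.\tag{4}
$$

Let $\Gamma_n$ be the closure of $\{(q(\mathcal D),g_{\mathcal D}/G_n)\}$. These sets lie in a fixed compact space. Along a subsequence, they converge in Hausdorff distance to a set $\Gamma$, which contains a pair with $\|g\|=1$. By (4) and the limit argument of Lemma 1, $\Gamma$ is coherent. It has a pair above each maximiser, because the average losses tend to zero.

No three maximisers are collinear. In case (a), Lemma 2(3) gives $g=\Phi_q$ throughout $\Gamma$. In case (b), it gives such a polynomial for each $\Gamma_n$. These polynomials are bounded by Lemma 2(2), applied near three maximisers, so a subsequential limit $\Phi$ serves for $\Gamma$. In both cases $\Phi\ne0$.

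Fix $z\in U$. The expected gains telescope, so their sum over $T_n$ episodes has absolute value at most one. By (4), the time average of $\mathbb Eg_{\mathcal D_\tau}(z)/G_n$ tends to zero. By Hausdorff convergence, so does the time average of $\mathbb E\Phi(z,\langle z,q(\mathcal D_\tau)\rangle)$. The average loss tends to zero and $\Phi$ is Lipschitz on bounded sets, so the latter average also tends to $\Phi(z,h(z))$. ∎

**Lemma 4.** *If a nonzero polynomial $\Phi$ of degree at most two satisfies $\Phi(z,h(z))=0$ for almost every $z$ in the cube, then $\mathcal C$ is an ellipsoid.*

*Proof.* We may assume that $\mathcal C$ is not a point. By continuity and positive homogeneity of $h$, each homogeneous part of $\Phi$ vanishes at $(z,h(z))$ for all $z\in\mathbb R^{\mathcal X}$. Let $\Psi$ be a nonzero homogeneous part.

Both $h(z)$ and $-h(-z)$ are roots of $\Psi(z,\cdot)$, and they are distinct for a dense set of $z$. Hence $\Psi$ cannot be affine in $v$, and
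$$
\Psi(z,v)=a\,(v-h(z))(v+h(-z))
$$
for a constant $a\ne0$. It follows that $h(z)-h(-z)=2\langle z,\bar q\rangle$ for some $\bar q$, and that $h(z)h(-z)$ is a quadratic form.

Then $(h(z)+h(-z))^2/4$ is a nonnegative quadratic form, say $\|B^\top z\|_2^2$. Thus $h(z)=\langle z,\bar q\rangle+\|B^\top z\|_2$, which is the support function of an ellipsoid. ∎

### F.2 Proof of Theorem 3

(1) The class has five exposed points, or four non-coplanar ones. If no $\kappa$ existed, Lemma 3(a) would apply to the set of all rewards with a unique maximiser. Lemma 4 would then make $\mathcal C$ an ellipsoid.

(2) Let $L$ be the dimension of the space of polynomials in $z$ of degree at most two. For each vertex, choose $KL$ rewards that have it as their unique maximiser. Choose them generically, so that no nonzero polynomial in this space vanishes on $L$ of them.

Suppose that no $\kappa$ exists, and take a sequence of counterexamples. Along a subsequence, each chosen reward is assigned a fixed member index whose regret there is $o(\min\{T_n,1/\delta_n\})$. For each vertex, some index receives $L$ of its rewards. Since there are more than $4K$ vertices, one index does so for five vertices $p_i$.

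Lemma 3(a) gives a nonzero $\Phi$ such that each $\Phi_{p_i}$ vanishes on $L$ of the rewards chosen for $p_i$, and hence identically. This contradicts the uniqueness in Lemma 2(2).

(3) The lower bound follows from (1) and the usual $\Omega(\sqrt T)$ bound. For $\delta=0$, the upper bound is trivial. Otherwise run Exp3 with the constant rate $\eta=\min\{\delta/2,T^{-1/2}\}$. An update multiplies the weight of the played arm, of probability $p$, by a factor in $[e^{-\eta/p},1]$. The policy therefore moves by at most $\eta$ in total variation, so the algorithm is $2\eta$-order-compatible. Its regret is $O(\sqrt T+1/\delta)$. ∎

### F.3 End of the proof of Theorem 2

By Theorem 3(1) with $\delta=0$, only triangles and planar quadrilaterals remain. Let $\mathcal C$ be one of these. Suppose that order-compatible algorithms $\alpha_n$ have worst-case regret $o(T_n)$.

By Lemmas 3(b) and 4, for large $n$ the closed range has no five points with no three collinear. Its convex hull $P$ therefore has at most four vertices, and $P\to\mathcal C$. We now drop the index $n$. All implicit constants are independent of it.

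*The flat drift is affine.* At each of three vertices of $\mathcal C$, take a closed arc of directions interior to its normal cone in the plane. Some vertex of $P$ maximises a quarter of this arc. This gives vertices $p_1,p_2,p_3$ of $P$ that converge to the three vertices of $\mathcal C$ and have exterior angles bounded below.

Let $\Gamma$ be the closure of the pairs $(q(\mathcal D),g_{\mathcal D})$. Choose a pair above each $p_i$, and interpolate these pairs by $\Phi$. By Lemma 2(1), every residual $\tilde g=g-\Phi_q$ is a quadratic form. Comparing linear parts gives $m_{\mathcal D}=b-\lambda q(\mathcal D)$, for a fixed vector $b$ and scalar $\lambda$.

The map $q\mapsto b+(1-\lambda)q$ sends $P$ into itself. Hence $\lambda\ge0$, and the map has a fixed point $q^\circ\in P$. Order compatibility at small $z$ gives $\lambda\le1$. Thus
$$
m_{\mathcal D}=\lambda(q^\circ-q(\mathcal D)),\qquad0\le\lambda\le1.\tag{5}
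$$

*The coefficients of $\Phi$ are $O(\lambda)$.* The bound on the angle at $p_i$ gives a linear form $f$, of bounded norm, with $f(q-p_i)\ge\|q-p_i\|_1$ on $P$. By (5),
$$
\mathbb E_0\|q(\mathcal D\varepsilon)-p_i\|_1\le f(q(\mathcal D)-p_i)+O(\lambda).
$$
By (1), every $(p_i,g)\in\Gamma$ has $\|g\|=O(\lambda)$. Lemma 2(2) transfers this bound to $\Phi$.

*Some unit vector $z$ parallel to the plane has $\tilde g(z)\le O(\lambda)$ throughout $\Gamma$.* Suppose first that $P$ is a quadrilateral. By Lemma 2(1), the residual vanishes at the fourth vertex, and then everywhere except at the crossing of the diagonals. There it vanishes when $z$ is normal to a diagonal.

Suppose now that $P$ is a triangle, and put $v=\langle z,q\rangle$ and $v_i=\langle z,p_i\rangle$. Residuals are zero in the interior and $O(\lambda)$ at the vertices. On the open side $p_ip_j$, they are multiples of $(v_i-v_j)(v-v_k)$, where $k$ is the third index. Call an open side *occupied* if it meets the closed range. If at most one side is occupied, take $z$ normal to it, or arbitrarily if there is none.

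If both sides at $p_i$ are occupied, their residuals have the form $a(v-v_j)(v-v_k)$. Coherence between a pair on one side and a pair on the other forces a common coefficient $a=a_i$. There are three possibilities.

- If $a_i\le0$, choose $z$ with $v_j=v_k$. The residuals on all the open sides are then nonpositive.
- If $a_i>0$ and the third side is unoccupied, choose $z$ with $v_i=v_j$. Then $v$ lies between $v_j$ and $v_k$, and these residuals are again nonpositive.
- If $a_i>0$ and all three sides are occupied, a point of the side $p_ip_j$ gives $a_i(v-v_j)=a_j(v-v_i)$. Hence $a_j<0$, and the first case applies at $p_j$.

*Conclusion.* At this $z$, the quadratic part of every gain is at most $\kappa_0\lambda$, for a constant $\kappa_0$. For $0<t<1/2$, put
$$
u_\tau=\mathbb E_{tz}\langle tz,q(\mathcal D_\tau)\rangle+\mathbb E_{-tz}\langle-tz,q(\mathcal D_\tau)\rangle.
$$
Then $u_0=0$, and (5) gives $u_{\tau+1}\le(1-\lambda)u_\tau+2\kappa_0\lambda t^2$. Thus $u_\tau\le2\kappa_0t^2$.

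Let $W>0$ be the minimal width of $\mathcal C$ in its plane. The regrets under $tz$ and $-tz$ sum to at least $T(tW-2\kappa_0t^2)$. For a small fixed $t$ this is linear in $T$, a contradiction. ∎

## G Exact Portfolio Size

Call a member *idle* if its gain is identically zero for every dataset and every author.

**Lemma 5.** *Under Assumptions 1 and 2, the range of each non-idle member lies on a line. If Assumption 3 also holds, these lines are parallel.*

*Proof.* By Assumption 1, every gain is nonnegative near $z=0$. It therefore has no linear part and is a positive semidefinite form.

Choose an author and a dataset with gain $g^*\ne0$ and policy $q^*$. From any dataset $\mathcal D$, let this author control every episode under the flat reward. The member's policy is a bounded martingale. Almost surely it converges to some $q_\infty$, and its conditional variances tend to zero.

By (1) and Lemma 1, $(q_\infty,0)$ is coherent with $(q^*,g^*)$. A nonzero positive semidefinite form vanishes on at most one hyperplane. Hence $q_\infty$ lies on a fixed line through $q^*$, and so does $q(\mathcal D)=\mathbb E_0q_\infty$.

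Two non-idle members are nonconstant functions of the dataset, so there is a pair of datasets on which both differ. If the two differences were not parallel, some small $z$ would give them opposite signs. This contradicts Assumption 3. ∎

**Proof of Theorem 4(1).** Describe policies by their action probabilities $p(s,a)$. For a deterministic policy $f$, let $r^f(s,a)=\mathbf 1\{a=f(s)\}$. The loss of $p$ under $r^f$ is
$$
\ell_f(p)=\frac1S\sum_s\big(1-p(s,f(s))\big).
$$
Put $\gamma=1/(4S)$, and call $p$ *close* to $f$ if $\ell_f(p)<\gamma$. In that case, $p$ differs from the indicator $r^f$ by less than $1/4$ in every coordinate.

An idle member *covers* $f$ if its initial policy is close to $f$. A non-idle member covers $f$ if some policy in its range is close to $f$.

An idle member covers at most one policy, and a non-idle member covers at most two. Indeed, among three collinear policies, the middle one is a mixture giving weight at least $1/2$ to one endpoint. If that endpoint is close to $f$, the middle policy gives every action of $f$ probability above $3/8$. It cannot then be close to another deterministic policy.

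Suppose that a member covers distinct $f,f'$ through policies $p,p'$, and let $d=p-p'$. Where $r^f-r^{f'}$ is nonzero, $d$ has the same sign and magnitude in $(1/2,1]$. Elsewhere its magnitude is below $1/4$.

By Lemma 5, any two such vectors are proportional. After reordering and reorienting them, we may write $d'=\mu d$ with $\mu\ge1$, and the bounds above give $\mu<2$. They therefore have the same entries of magnitude above $1/2$, with the same signs. So all the pairs covered by a single member have the same difference $r^f-r^{f'}$, up to sign.

It follows that, for some context $s$ and action $a$, each such pair contains a policy with $f(s)=a$. Every member then covers at most one of the $K^*$ policies with $f(s)\ne a$. Since $K<K^*$, some $f$ is not covered.

Take $r=r^f$, any meta-algorithm, and any time $\tau$. Every member has expected loss at least $\gamma$. For an idle member this holds because its value is a martingale, and for the others it holds on every dataset. Each set
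$$
F_\alpha=\{\mathcal D:1-V_r^\alpha(\mathcal D)>\gamma/2\}
$$
therefore contains $\mathcal D_{\tau-1}$ with probability at least $\gamma/2$.

These sets are nested. Otherwise a dataset in $F_\alpha\setminus F_{\alpha'}$ and one in $F_{\alpha'}\setminus F_\alpha$ would violate Assumption 3. Hence, with probability at least $\gamma/2$, all the members lose more than $\gamma/2$ at once. The expected loss at time $\tau$ is at least $\gamma^2/4=1/(64S^2)$. ∎

**Proof of Theorem 4(2).** Take one member for each deterministic policy $f$ with $f(1)\ne2$. There are $K^*$ of them. If $f(1)\ge3$, the member always plays $f$. If $f(1)=1$, it follows $f$ outside context 1. In context 1 it plays actions 1 and 2 with probabilities $w$ and $1-w$.

The weight $w$ is common to these learning members and starts at $1/2$. It is updated by (2), with $I=\mathbf 1\{a=1\}$, after each trajectory that has context 1 and action $a\in\{1,2\}$.

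Put $\Delta=r(1,1)-r(1,2)$. Each learning member has value $w\Delta/S$ plus a constant, which gives Assumption 3. A constant author leaves $w$ unchanged, and a learning author gives $\mathbb Ew'=w+\Delta w^3(1-w)^3/S$. Assumptions 1 and 2 follow as in Appendix D.2.

Select a learning member whenever $\tau$ is a square. At the other times, run Exp3 over the portfolio, with rate $n^{-1/2}$ in its $n$th round. The weight is updated infinitely often, so by Appendix D.2 it concentrates almost surely on the better action when $\Delta\ne0$. The value of some fixed member therefore converges to the optimum. The pseudo-regret against that member is $O(\sqrt T)$, including the forced episodes. Hence $\rho^\sigma(T,r)=o(T)$. ∎
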